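\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathcal Q}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\LARGE\bf On stabilization of the Navier--Stokes equations by forcing a fixed set\\ of Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few Fourier modes suffice for approximate controllability of the Navier--Stokes equations on the two-dimensional torus. We show that no finite set of modes suffices for stabilization of all steady flows. For every viscosity and every such set, we give a body force and a steady flow for which certain arbitrarily small perturbations leave a fixed neighborhood in the energy norm under every locally integrable control. The flow is a sum of two perpendicular sinusoidal shears. Consequently, in the worst case over smooth steady flows with $\|\nabla U\|_\infty\le\nu\mathcal R$ and $\mathcal R$ large, the number of lowest modes needed for stabilization is of order $\mathcal R$. Nonlinear and time-varying feedback laws do not improve this order. In contrast, every smooth shear flow parallel to a coordinate axis is locally stabilized, at any viscosity, by six fixed real modes. The feedback in this last result is sampled and time-periodic, and it may be discontinuous in the state.
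\end{abstract}

\section{INTRODUCTION}

A fluid driven by finitely many actuators is an extreme case of an underactuated mechanical system. We consider the vorticity equation
\begin{equation}\label{NS}
\dot\omega=\nu\Delta\omega-u\cdot\nabla\omega+h(x)+\eta(t,x),\qquad x\in\R^2/(2\pi\Z)^2 .
\end{equation}
Here $u$ is the velocity, $\nu>0$, the smooth function $h$ is the curl of a given body force, and the control $\eta(t,\cdot)$ belongs to a finite-dimensional space $E$. The velocity and all scalar functions have zero mean.

On the one hand, Agrachev and Sarychev~\cite{AS05,AS06} proved approximate controllability with a space $E$ spanned by a few Fourier modes and independent of $\nu$; see also~\cite{Shi06,GHM}. Agrachev's question~\cite{Agr} about localized actuators with the same property has recently been answered positively on the torus~\cite{BDP}. On the other hand, results on finite-dimensional stabilization, such as~\cite{BT,AT,AOT,Opt}, use actuators whose number or shape is adapted to the flow. Their local part rests on a stabilizable linearization.

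For ordinary differential equations, oscillating feedback often bridges this gap. Zuyev and Grushkovskaya~\cite{ZG} proposed such laws for systems $\dot x=f_0(x)+\sum u_if_i(x)$ under a rank condition involving the brackets $[f_i,[f_j,f_0]]$. They applied them to Euler's equations of a rigid body, and pointed out that iterating this condition gives the controllability condition of fluid mechanics. Quadratic terms have also been used to stabilize a Korteweg--de Vries equation with uncontrollable linearization~\cite{CRX}. It is therefore natural to expect that the modes which control~\eqref{NS} can stabilize its steady states.

The aim of this paper is to decide this question. Consider the velocity fields
\begin{equation}\label{flow}
U_{n,\varepsilon}(x)=\nu n\,\big(-96\sin 2nx_2,\ 4\varepsilon\sin nx_1\big)^\top,\qquad n\in\mathbb N,
\end{equation}
each maintained by the corresponding body force. If $\varepsilon=0$, six fixed real modes stabilize~\eqref{flow} locally for every $n$, by a sampled and possibly discontinuous feedback. The same holds for every smooth shear flow in the direction $x_1$ (Theorem~\ref{thm_shear}). If $\varepsilon>0$ is small, then forcing all the modes $|k|\le c(\varepsilon)n$ cannot even make~\eqref{flow} stable in the sense of Lyapunov. This determines the order of the number of lowest modes needed in the worst case (Theorem~\ref{thm_count}).

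For large $n$, the linearization has uncontrollable unstable modes in both cases, so the difference is nonlinear. Long waves sweep the fine pattern~\eqref{flow} across the force that maintains it. For $\varepsilon>0$ this pushes one unstable coordinate to the same side, whatever the direction and frequency of the sweep. We prove that this drift dominates all the higher-order interactions as long as the state remains near the steady flow.

Quadratic drifts are well known as obstructions to controllability in small time~\cite{BM,CKN}. Testing their sign in the frequency domain is also classical~\cite{Wil,Bro}, and is done for a PDE in~\cite{CKN}. Here the obstruction holds on the whole half-line, without bounds on the control, and for arbitrarily many inputs. We know of no earlier result of this kind for~\eqref{NS}.

Section~2 contains the stabilization theorem and a general obstruction. In Section~3 we apply the latter to~\eqref{flow}. Three lemmas are proved in the Appendix.

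\subsection{Notations, definitions, and auxiliary results}

We write $\la f,g\ra$ for the mean value of $fg$ (without conjugation), $\|\cdot\|_m$ for the $H^m$ norm, and $\|\cdot\|=\|\cdot\|_0$. Put
$$
u[f]=(-\partial_2,\partial_1)^\top\Delta^{-1}f,\quad B(f,g)=u[f]\cdot\nabla g,\quad b(f,g)=B(f,g)+B(g,f).
$$
Then $\|B(f,g)\|_{-2}\le C\|f\|\|g\|$ and $\|B(f,g)\|\le C\|f\|_1\|g\|_1$. For $e_k=e^{ik\cdot x}$ and $k\wedge l=k_1l_2-k_2l_1$,
\begin{equation}\label{Gamma}
b(e_k,e_l)=\Gamma(k,l)e_{k+l},\qquad \Gamma(k,l)=(k\wedge l)\big(|k|^{-2}-|l|^{-2}\big).
\end{equation}
The space of real trigonometric polynomials with frequencies $0<|k|\le N$ is denoted by $E_N$. The six-dimensional real space with frequencies $\pm(0,1)$, $\pm(1,1)$, $\pm(1,-1)$ is denoted by $E_*$.

Any smooth $\Omega$ is a steady state of~\eqref{NS} for $h=-\nu\Delta\Omega+B(\Omega,\Omega)$ and $\eta=0$. The perturbation $w=\omega-\Omega$ satisfies
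\begin{equation}\label{sys}
\dot w=Aw-B(w,w)+\eta,\qquad Aw=\nu\Delta w-b(\Omega,w).
\end{equation}
For $w(0)\in L^2$ and $\eta\in L^1_{loc}(\R^+;E_N)$ there is a unique solution in $C(\R^+;L^2)\cap L^2_{loc}(\R^+;H^1)$; see~\cite{Tem}.

\begin{definition}[cf.~\cite{CLSS,ZG}]
A $\pi_T$-solution of~\eqref{sys} with a feedback $\mathcal K(t,w)$ is a solution for which $\eta(t)=\mathcal K(t,w(jT))$ on each interval $[jT,(j+1)T)$.
\end{definition}

\begin{definition}
A steady state $\Omega$ is $E$-holdable if, for every smooth $w^0$, every $\delta>0$, and all sufficiently small $\alpha>0$, there is an $\eta\in L^1_{loc}(\R^+;E)$ such that the solution of~\eqref{sys} with $w(0)=\alpha w^0$ satisfies $\|u[w(t)]\|\le\delta$ for all $t\ge0$.
\end{definition}

Holdability is necessary for Lyapunov stability in any $H^m$, $m\ge-1$, under any feedback that produces locally integrable $E$-valued inputs. This includes time-varying, discontinuous, sampled, and dynamic laws.

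The next two facts are standard~\cite{Hen,Kato}.

\begin{lemma}\label{lem_res}
Let $P$ be the projection onto a finite, possibly empty, set of Fourier modes, and let $\tilde A=(I-P)A$ on $\ker P$. Then $\tilde A$ has compact resolvent and finitely many eigenvalues in each right half-plane. The root functions of $\tilde A$ and of its adjoint are smooth. If $P_c$ is the Riesz projection for the eigenvalues on a line $\re s=\sigma>0$, then on this line $R(s)=(s-\tilde A)^{-1}(I-P_c)$ satisfies
\begin{equation}\label{res}
\|R(s)f\|_{m+2}+|s|\,\|R(s)f\|_m\le C_m\|f\|_m,\qquad m\in\Z .
\end{equation}
\end{lemma}

Indeed, $\tilde A-\nu\Delta$ has order one. A Neumann series gives~\eqref{res} for large $|s|$, and continuity gives it for the remaining $s$.

\begin{lemma}\label{lem_man}
Let $\gamma>0$, let $A$ have no eigenvalue with real part $-\gamma$, and let $P_u$ be its Riesz projection for $\re s>-\gamma$. There is an analytic map $\Sigma$ from a neighborhood of zero in $(I-P_u)H^1$ to $P_uH^1$, with $\Sigma(0)=0$, for which $Z(w)=P_uw-\Sigma((I-P_u)w)$ has the following property. If $\eta=0$, $Z(w(0))=0$, and $\|w(0)\|_1$ is small, then
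$$
Z(w(t))=0,\qquad \|w(t)\|_1\le Ce^{-\gamma t}\|w(0)\|_1,\qquad t\ge0 .
$$
The map $Z$ commutes with the translations that preserve $\Omega$.
\end{lemma}

This is the strong stable manifold theorem. It follows from the analytic implicit function theorem for the Lyapunov--Perron equation in the norm $\sup_te^{\gamma t}\|w(t)\|_1$. The last assertion follows from uniqueness.

\section{Main results}

We first consider steady states with a continuous symmetry, and then periodic arrays of small cells.

\subsection{Stabilization of system~\eqref{sys} near a shear flow}

Let $\Omega=\Omega(x_2)$ and $\gamma\in(0,\nu)$. Increasing $\gamma$ slightly if necessary, we may apply Lemma~\ref{lem_man}. The operator $A$ preserves the spaces $H_j=\{e^{ijx_1}f(x_2)\}$. It equals $\nu\Delta$ on $H_0$, and
$$
\re\la Aw,\bar w\ra\le\big(-\nu j^2+\|\Omega'\|_\infty/|j|\big)\|w\|^2,\qquad w\in H_j,\quad j\ne0 .
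$$
Thus there is a $J\ge1$ such that $P_u$ vanishes on $H_0$ and on all $H_j$ with $|j|>J$.

Let $\mathcal X$ be the space of smooth functions in $H_1\oplus\dots\oplus H_J$. Let $B^J$ and $b^J$ be obtained from $B$ and $b$ by discarding the components with $j>J$. We use the auxiliary system
\begin{equation}\label{casc}
\dot v=Av-b(\varpi(t),v)-B^J(v,v)+\vartheta(t),\qquad v\in\mathcal X,
\end{equation}
with inputs
$$
\varpi(t)\in{\rm span}_\R\{\cos x_2,\sin x_2\},\qquad \vartheta(t)\in{\rm span}_\C\{e_{(1,1)},e_{(1,-1)}\}.
$$
The equation for the $H_j$-component is linear, with a source determined by the lower components. Hence the solutions are global.

\begin{lemma}\label{lem_sat}
Let $\mathbb B$ be the closed $H^1$ unit ball of a finite-dimensional subspace of $\mathcal X$, and let $T,\delta,\epsilon>0$. There exist $\varpi\in C_0^\infty(0,T)$ with $\|\varpi(t)\|_1\le\delta$ and a continuous map $\mathbb B\ni\mu\mapsto\vartheta_\mu\in L^\infty(0,T)$ such that the solution of~\eqref{casc} with $v(0)=0$ satisfies $\|v(T)-\mu\|_1\le\epsilon$ for all $\mu\in\mathbb B$.
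\end{lemma}

The input $\vartheta_\mu$ may be very large, but it will be multiplied by a small parameter. We take the $E_*$-valued controls
\begin{equation}\label{cont}
\eta=\dot\varpi+\nu\varpi+\zeta\vartheta_\mu+\overline{\zeta\vartheta_\mu},\qquad\zeta\in\C .
\end{equation}
This design combines Coron's return method with a power series expansion~\cite{Cor}.

\begin{theorem}\label{thm_shear}
Let $\nu>0$, $T>0$, $\gamma\in(0,\nu)$, and let $\Omega=\Omega(x_2)$ be smooth. There exist $r_0>0$, a function $\varkappa$ with $\varkappa(r)\to0$ as $r\to0$, and a $T$-periodic feedback $\mathcal K(t,w)\in E_*$, not necessarily continuous, such that every $\pi_T$-solution of~\eqref{sys} with $\|w(0)\|_1\le r_0$ satisfies
$$
\|w(t)\|_1\le\varkappa(\|w(0)\|_1)\,e^{-\gamma t},\qquad t\ge0 .
$$
\end{theorem}

\begin{proof}
We claim that for each small $\delta>0$ there is an $r(\delta)\in(0,\delta]$ such that any state with $\|w(0)\|_1\le r(\delta)$ can be steered to $\{Z=0\}$ in time $T$, with $\|w(t)\|_1\le2\delta$ on $[0,T]$.

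Apply Lemma~\ref{lem_sat} to the unit ball $\mathbb B$ of $P_u\mathcal X$ and use~\eqref{cont}. First let $w(0)=0$. For $\zeta=0$ the solution is $w=\varpi$, so $w(T)=0$. For small $\zeta$ the solution is real-analytic in $\zeta$, with values in $C([0,T];H^1)$, uniformly in $\mu$. Replacing $\zeta$ by $e^{i\theta}\zeta$ translates it by $\theta$ in $x_1$. Hence $v_j=\frac1{j!}\partial_\zeta^jw|_{\zeta=0}$ lies in $H_j$, where $\partial_\zeta$ is the Wirtinger derivative. Differentiating~\eqref{sys} shows that $v=v_1+\dots+v_J$ solves~\eqref{casc}.

Let $F_j(\zeta,\mu)$ be the $H_j$-component of $Z(w(T))$. Since $F_j(e^{i\theta}\zeta,\mu)=e^{ij\theta}F_j(\zeta,\mu)$, its Taylor series contains only the monomials $\zeta^j|\zeta|^{2l}$. Thus
$$
F_j(\zeta,\mu)=\zeta^jc_j(\mu)+O(|\zeta|^{j+2}),\qquad 1\le j\le J .
$$
By the chain rule, $c_j(\mu)-P_uv_j(T)$ is a polynomial in $(I-P_u)v(T)$ without constant term. Its coefficients depend only on $\Sigma$. We can therefore choose $\epsilon$ so that $\|\sum_jc_j(\mu)-\mu\|_1\le1/4$ on $\mathbb B$.

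Now fix $\zeta>0$ so small that the map $F=\sum_{j=1}^J\zeta^{-j}F_j$ is within $1/2$ of the identity on $\mathbb B$, and $\|w(t)\|_1\le3\delta/2$. By continuous dependence, these bounds hold with $1$ and $2\delta$ for all sufficiently small $w(0)$. Brouwer's theorem, applied to $\mu\mapsto\mu-F(\mu)$, gives a zero of $F$. Since $Z(w(T))$ is real, it vanishes for this $\mu$. The claim follows.

Let $\delta_m=2^{-m}\delta_0$ with $\delta_0$ small, and $r_m=\min_{i\le m}r(\delta_i)$. Put $\mathcal K(t,w)=0$ if $Z(w)=0$ or $\|w\|_1>r_0$. Otherwise $r_{m+1}<\|w\|_1\le r_m$ for some $m$, and we let $\mathcal K(\cdot,w)$ be the periodic extension of a control given by the claim for $\delta_m$. By Lemma~\ref{lem_man}, $\|w(0)\|_1\le r_m$ implies $\|w(t)\|_1\le C\delta_me^{-\gamma t}$, with $C$ independent of $m$.
\end{proof}

\subsection{An obstruction to stabilization of system~\eqref{sys} under a frequency condition}

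Let $\Lambda=(\frac12\Z)\times\Z$. Let $\Omega$ be a real trigonometric polynomial with frequencies in $\Lambda\setminus\{0\}$ which is even, i.e. $\Omega(-x)=\Omega(x)$. We call the zero-mean functions with frequencies in $\Lambda$ \emph{cell functions}. Let $A_0$ be the operator $\Delta-b(\Omega,\cdot)$ on cell functions. Our first assumption is as follows.

\medskip\noindent
(A1) There exist $\lambda>0$ and a real, even, smooth cell function $\varphi\ne0$ such that $\la\varphi,A_0f\ra=\lambda\la\varphi,f\ra$ for all smooth cell functions $f$. Moreover, $A_0$ has no eigenvalue on the line $\ell=\{\re s=\lambda/2\}$.
\medskip

Define the Hermitian form
$$
\Q(f,g)=-\tfrac12\la\varphi,b(f,\bar g)\ra,\qquad \Q(f)=\Q(f,f).
$$
A uniform velocity $pe^{st}$, $p\in\C^2$, produces the linear response $ye^{st}$ with $y=-(s-A_0)^{-1}(p\cdot\nabla\Omega)$. Its quadratic effect on the unstable coordinate $\la\varphi,w\ra$ is measured by
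\begin{equation}\label{Pi}
\Pi(p,s)=-\re\la\varphi,\bar p\cdot\nabla y\ra+\Q(y).
\end{equation}
The second assumption says that this effect has a definite sign.

\medskip\noindent
(A2) There is a $c_0>0$ such that $\Pi(p,s)\ge c_0|p|^2/|s|^2$ for all $p\in\C^2$, $s\in\ell$.
\medskip

\begin{theorem}\label{thm_obs}
Assume (A1) and (A2). There is a $c_*>0$, depending only on $\Omega$, such that for all $\nu>0$, $n\in\mathbb N$, and $N\le c_*n$, the steady state $4\nu n^2\Omega(2nx)$ is not $E_N$-holdable.

More precisely, there are $C,\delta_0>0$, depending on $\Omega,\nu,n$, with the following property. If $\delta\le\delta_0$, $\eta\in L^1_{loc}(\R^+;E_N)$, $\|w(0)\|\le\delta$, and $\|u[w(t)]\|\le\delta$ for all $t\ge0$, then
\begin{equation}\label{cone}
\la\varphi(2n\,\cdot),w(0)\ra\le C\delta\|w(0)\| .
\end{equation}
\end{theorem}

The first assertion follows from~\eqref{cone} by taking $w^0=\varphi(2n\,\cdot)$ and $C\delta<\|\varphi\|$.

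In the variables $2nx$, $4\nu n^2t$, $\omega/(4\nu n^2)$, we obtain~\eqref{sys} with $\nu=1$ and steady state $\Omega$ on the torus $\R^2/(4\pi n\Z)^2$. The control then has frequencies $|k|\le c_*/2$.

The \emph{sector} of $k$ is the closed span of $\{e_l:l\in k+\Lambda,\ l\ne0\}$. Its \emph{height} is ${\rm dist}(k,\Lambda)$. By~\eqref{Gamma}, $A$ preserves sectors, different sectors are $\Q$-orthogonal, and heights are subadditive under $B$. For small $k\ne0$, let $A_k$ be the compression of $A$ to the orthogonal complement of $e_k$ in its sector. The next lemma transfers (A1) and (A2) from uniform velocities to long waves.

\begin{lemma}\label{lem_bloch}
Under (A1) and (A2), there are $\rho\in(0,1/32)$ and $c_1>0$, independent of $n$, such that for $0<|k|\le8\rho$:

(a) neither $A_k$ nor the restriction of $A$ to the sector of $k$ has an eigenvalue on $\ell$;

(b) if $s\in\ell$ and $y=-(s-A_k)^{-1}b(\Omega,e_k)$, then $\Q(e_k+y)\ge c_1/|s|^2$.
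\end{lemma}

Because of the factor $|s|^{-2}$, part (b) controls only a time primitive of the long waves. All nonlinear errors must be estimated by this weak quantity. Moreover, the other sectors may have eigenvalues on $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm_obs}]
We take $c_*=2\rho$ and work in the rescaled variables. Constants may depend on $n$, but not on $\delta\le1$ or on the solution. Put $a=\|w(0)\|\le\delta$. Let $P_0$ and $P$ be the projections onto the frequencies $|k|\le\rho$ and $|k|\le2\rho$, and set
$$
W=Pw,\qquad W_0=P_0w,\qquad W_1=W-W_0,\qquad v=w-W .
$$

\emph{Step 1: a bound for the vorticity.} The control does not enter the equation for $q=w-W_0$. Therefore
$$
\tfrac12\tfrac{d}{dt}\|q\|^2+\|\nabla q\|^2=-\la B(\Omega+w,W_0)+B(w,\Omega),q\ra\le C\delta\|q\| .
$$
Poincar\'e's inequality gives $\|w(t)\|\le C\delta$. The control does not enter the equation for $W_1$ either, so $\|\dot W_1(t)\|\le C\delta$.

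\emph{Step 2: the equation for $v$.} Extend $w$ by $w(t)=(1+t)w(0)$ on $[-1,0]$ and by zero for $t<-1$. The bounds of Step~1 persist. For the Laplace transform $\hat f(s)=\int_\R e^{-st}f(t)\,dt$ we have
$$
[f]_m^2:=\int_\R e^{-\lambda t}\|f(t)\|_m^2\,dt=\frac1{2\pi}\int_\R\|\hat f(\tfrac\lambda2+i\tau)\|_m^2\,d\tau .
$$
We use the same symbol for functions on $\ell$, and omit $m=0$. Let $\Xi$ solve $\dot\Xi+\Xi=W$ with $\Xi=0$ for $t\le-1$. The quantities
$$
X=[\Xi],\qquad Y=[v]
$$
are finite, and $X$ is comparable to $[s^{-1}\hat W]$. With $\tilde A$ as in Lemma~\ref{lem_res}, we have on the whole line
\begin{equation}\label{veq}
\dot v=\tilde Av-b(\Omega,W)+F_1+F_2,
\end{equation}
$$
F_1=-(I-P)B(W,W),\qquad F_2=-(I-P)\big(b(W,v)+B(v,v)\big)+f_* .
$$
Here we used $Pb(\Omega,W)=0$. The term $f_*$ is supported in $[-1,0]$, and $\|f_*(t)\|_{-2}\le Ca$. Hence
\begin{equation}\label{F2}
[F_2]_{-2}\le C(\delta Y+a).
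\end{equation}

The frequencies of $F_1$ satisfy $2\rho<|k|\le4\rho$. Since $(I-P)B(W_0,W_0)=0$, we can write $F_1=\mathcal B(W,W_1)$, where
$$
\mathcal B(f,g)=-(I-P)\big(B(f,g)+B(g,P_0f)\big)
$$
is a bilinear map on a finite-dimensional space. Then $F_1=\frac d{dt}\mathcal B(\Xi,W_1)+\mathcal B(\Xi,W_1-\dot W_1)$, and Step~1 gives
\begin{equation}\label{F1}
[s^{-1}\hat F_1]\le C\delta X .
\end{equation}

\emph{Step 3: eigenvalues on $\ell$.} Let $P_c$ be the Riesz projection of $\tilde A$ for these eigenvalues, extended by zero to the range of $P$. Put $v_c=P_cv$. By (A1) and Lemma~\ref{lem_bloch}(a), $P_c$ vanishes on the sectors of height at most $8\rho$.

Let $v_*$ be the part of $v$ in the sectors of height greater than $6\rho$. The terms $b(\Omega,W)$ and $F_1$ have no components there. So for $t>0$, equation~\eqref{veq} gives $\|\dot v_*\|_{-2}\le C\|v\|$ and
$$
\dot v_c=\tilde Av_c-P_cb(W,v_*)-P_cB(v,v).
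$$
For $\tilde v_c=v_c+P_cb(\Xi,v_*)$ we obtain
$$
\dot{\tilde v}_c-\tilde A\tilde v_c=P_cb(\Xi,\dot v_*)-(\tilde A+I)P_cb(\Xi,v_*)-P_cB(v,v).
$$
Since $P_c$ has finite rank and a smooth kernel, the right-hand side has norm at most $C(\|\Xi\|^2+\|v\|^2)$. The same bound holds for $\tilde v_c-v_c$. On the range of $P_c$ we have $\|e^{t\tilde A}\|\le Ce^{3\lambda t/4}$ for $t\ge0$. Duhamel's formula therefore yields
$$
\int_0^\infty e^{-\lambda t}\|v_c(t)\|\,dt\le C(a+X^2+Y^2).
$$
Together with $\|v_c(t)\|\le C\delta$ and $a^2\le\delta a$, this gives
\begin{equation}\label{vc}
[v_c]^2\le C\delta(a+X^2+Y^2).
\end{equation}

\emph{Step 4: the linear response and the remainder.} Transforming~\eqref{veq}, we get $\hat v=y+r$ on $\ell$, where
$$
y=-R(s)b(\Omega,\hat W),\qquad r=R(s)\hat F_1+R(s)\hat F_2+\hat v_c .
$$
By~\eqref{res}, $[y]\le CX$. By~\eqref{res} and~\eqref{F2}--\eqref{vc}, both $[r]^2$ and $[F_2]_{-2}^2$ are at most $C\delta(a+X^2+Y^2)$. Since $Y\le[y]+[r]$, for small $\delta$ we find $Y^2\le C(X^2+\delta a)$. Thus
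\begin{equation}\label{rem}
[r]^2+[F_2]_{-2}^2\le C\delta(a+X^2).
\end{equation}

\emph{Step 5: the drift.} The form $\Q$ is bounded on $L^2$, so Plancherel's theorem gives
$$
\mathcal I:=\int_\R e^{-\lambda t}\Q(w)\,dt=\frac1{2\pi}\int_\R\Big(\Q(\hat W+y)+2\re\Q(r,\hat W+y)+\Q(r)\Big)d\tau .
$$
By orthogonality of sectors and Lemma~\ref{lem_bloch}(b), the first term contributes at least $c_2X^2$ with $c_2>0$. The terms $\Q(r,y)$ and $\Q(r)$ contribute $O(X[r]+[r]^2)$.

It remains to estimate $\Q(r,\hat W)$. The functions $R(s)\hat F_1$ and $\hat v_c$ lie in sectors of height greater than $2\rho$, so they are $\Q$-orthogonal to $\hat W$. Since $\varphi$ is smooth and $\hat W$ has bounded frequencies,
$$
|\Q(r,\hat W)|\le C\|R(s)\hat F_2\|_{-2}\|\hat W\|\le C\|\hat F_2\|_{-2}\|s^{-1}\hat W\| .
$$
By~\eqref{rem} and Young's inequality, for small $\delta$,
$$
\mathcal I\ge\tfrac12c_2X^2-C\delta(a+X^2)\ge-C\delta a .
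$$

Finally, $\la\varphi,\eta\ra=0$ because all the frequencies of $\varphi$ have length at least $1/2$. Hence $z=\la\varphi,w\ra$ satisfies $\dot z=\lambda z+\Q(w)$ for $t>0$. As $z$ is bounded,
$$
z(0)=-\int_0^\infty e^{-\lambda t}\Q(w)\,dt\le-\mathcal I+Ca^2\le C\delta a .
$$
This is~\eqref{cone}.
\end{proof}

\section{EXAMPLES}

\subsection{A Kolmogorov flow with a weak cross flow}

Let
\begin{equation}\label{Om}
\Omega=\Omega^\circ+\varepsilon\Omega^\times,\qquad\Omega^\circ=48\cos x_2,\qquad\Omega^\times=\cos(x_1/2).
\end{equation}
Then $4\nu n^2\Omega(2nx)$ is the vorticity of~\eqref{flow}. The force $h=-\Delta\Omega+B(\Omega,\Omega)$ equals $\Omega^\circ+\varepsilon h^\times$, where
$$
h^\times=\tfrac14\Omega^\times+\Theta,\qquad\Theta=b(\Omega^\circ,\Omega^\times)=-72\sin(x_1/2)\sin x_2 .
$$
Let $L=\Delta-b(\Omega^\circ,\cdot)$ on cell functions, and let $Sf(x)=f(x_1,\pi-x_2)$. The involution $S$ commutes with $L$ and $\partial_1$, anticommutes with $\partial_2$, and fixes $\Theta$ and $h^\times$.

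\begin{lemma}\label{lem_kol}
The only eigenvalue of $L$ in $\re s>-1$ is a real number $\lambda^\circ>10$. It is algebraically simple on even functions. The even adjoint eigenfunction $\varphi^\circ$ can be normalized by $\la\varphi^\circ,\Omega^\times\ra=1$. It is then real, $S\varphi^\circ=\varphi^\circ$, and
\begin{equation}\label{tau}
\big|\la\varphi^\circ,\partial_2(s-L)^{-1}\partial_2\Theta\ra\big|\le\tfrac25\big(\lambda^\circ+\tfrac14\big)\qquad\text{for }\re s=\lambda^\circ/2 .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop}
There is an $\varepsilon_0\in(0,1]$ such that the flow~\eqref{Om} satisfies (A1) and (A2) for every $\varepsilon\in(0,\varepsilon_0]$.
\end{proposition}

\begin{proof}
The operator $A_0=L-\varepsilon b(\Omega^\times,\cdot)$ is real and commutes with $x\mapsto-x$. Perturbing the simple eigenvalue on even functions~\cite{Kato}, we obtain a real $\lambda=\lambda^\circ+O(\varepsilon)$ and a real, even adjoint eigenfunction $\varphi=\varphi^\circ+O(\varepsilon)$ in $H^2$. We normalize it by $\la\varphi,\Omega^\times\ra=1$. By~\eqref{res} and a Neumann series,
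\begin{equation}\label{pert}
(s-A_0)^{-1}=\big(\tfrac12\lambda^\circ+i\operatorname{Im}s-L\big)^{-1}+O(\varepsilon)
\end{equation}
as operators from $L^2$ to $H^2$, uniformly on $\ell$. This proves (A1).

To compute $\Pi$, we subtract a translation of $\Omega$ from the response. Put
$$
\xi=\Big(\frac{p_1}s,\frac{p_2}{s+1}\Big),\qquad D=\xi\cdot\nabla,\qquad\bar D=\bar\xi\cdot\nabla,
$$
so that $p\cdot\nabla=sD+\xi_2\partial_2$. Differentiating the definitions of $h$ and $A_0$ gives
\begin{equation}\label{comm}
A_0D\Omega=-Dh,\qquad b(\bar D\Omega,f)=A_0\bar Df-\bar DA_0f .
\end{equation}
Write $y=-D\Omega+\tilde y$. Then
$$
(s-A_0)\tilde y=g:=Dh-\xi_2\partial_2\Omega=\varepsilon Dh^\times,
$$
so $\|\tilde y\|_2=O(\varepsilon|\xi|)$. Using~\eqref{comm} and $\lambda-s=\bar s$, we get
\begin{align*}
\la\varphi,b(\bar D\Omega,D\Omega)\ra&=\lambda\la\varphi,D\bar D\Omega\ra+\la\varphi,D\bar Dh\ra,\\
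\la\varphi,b(\bar D\Omega,\tilde y)-\bar p\cdot\nabla\tilde y\ra&=\la\varphi,\bar Dg-\bar\xi_2\partial_2\tilde y\ra,\\
\re\la\varphi,\bar p\cdot\nabla D\Omega\ra&=\tfrac\lambda2\la\varphi,D\bar D\Omega\ra+\re\la\varphi,\xi_2\partial_2\bar D\Omega\ra .
\end{align*}
By~\eqref{Pi}, $\Pi-\Q(\tilde y)$ is the sum of $-\frac12$ times the first line, the real part of the second, and the third. Hence
\begin{equation}\label{Pi2}
\Pi=\tfrac12\la\varphi,D\bar Dh\ra-\re\big(\bar\xi_2\la\varphi,\partial_2\tilde y\ra\big)+\Q(\tilde y).
\end{equation}

Pairing $A_0\Omega^\times=-\frac14\Omega^\times-\Theta$ and $A_0\Omega^\circ=-\Omega^\circ-\varepsilon\Theta$ with $\varphi$ gives
$$
\la\varphi,\Theta\ra=-(\lambda+\tfrac14),\qquad\la\varphi,h^\times\ra=-\lambda,\qquad\la\varphi,\Omega^\circ\ra=\varepsilon\frac{\lambda+1/4}{\lambda+1}.
$$
It follows that
$$
\la\varphi,\partial_1^2h\ra=\frac{\varepsilon\lambda}4,\qquad\la\varphi,\partial_2^2h\ra=\varepsilon\big(\lambda+\tfrac14\big)\frac\lambda{\lambda+1}.
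$$
The function $\varphi^\circ$ annihilates all $S$-odd functions. In particular, it annihilates $\partial_1\partial_2h^\times$ and $\partial_2(s-L)^{-1}\partial_1h^\times$. So the terms of~\eqref{Pi2} containing $\xi_1\bar\xi_2$ are $O(\varepsilon^2|\xi|^2)$, as is $\Q(\tilde y)$. Now~\eqref{tau} and~\eqref{pert} yield, uniformly on $\ell$,
$$
\frac\Pi\varepsilon\ge\frac\lambda8|\xi_1|^2+\Big(\lambda+\frac14\Big)\Big(\frac\lambda{2(\lambda+1)}-\frac25\Big)|\xi_2|^2-C\varepsilon|\xi|^2 .
$$
For $\lambda>10$ we have $\frac\lambda{2(\lambda+1)}>\frac5{11}>\frac25$ and $|\xi|\ge|p|/(2|s|)$. This proves (A2) for small $\varepsilon>0$.
\end{proof}

\subsection{The number of modes needed for stabilization}

Fix $\nu>0$. Let $N(\mathcal R)$ be the infimum of those $N$ for which every smooth steady state with $\|\nabla U\|_\infty\le\nu\mathcal R$ is $E_N$-holdable. Here $U=u[\Omega]$, the body force is the one that maintains $\Omega$, and $\nabla U$ is measured in the operator norm.

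\begin{theorem}\label{thm_count}
(a) For every $\varepsilon\in(0,\varepsilon_0]$ there is a $c(\varepsilon)>0$ such that, for all $\nu>0$ and $n\in\mathbb N$, the flow~\eqref{flow} is not $E_N$-holdable if $N\le c(\varepsilon)n$. In particular, no finite set of Fourier modes stabilizes all smooth steady flows.

(b) There is an absolute constant $c>0$ such that
$$
c\sqrt{\mathcal R}\le N(\mathcal R)\le\sqrt{\mathcal R}\qquad\text{for all }\mathcal R\ge192 .
$$
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm_obs} and Proposition~\ref{prop}. Since $\|\nabla U_{n,\varepsilon_0}\|_\infty=192\nu n^2$, the choice $n=\lfloor\sqrt{\mathcal R/192}\rfloor$ gives the lower bound in (b).

The upper bound is the usual energy estimate for low-mode damping~\cite{AT,AOT}. Let $N^2>\mathcal R$ and $\eta=-\nu N^2P_Nw$, where $P_N$ is the projection onto $E_N$. Then $u=u[w]$ satisfies
$$
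\tfrac12\tfrac d{dt}\|u\|^2\le-\nu\|\nabla u\|^2-\nu N^2\|P_Nu\|^2+\nu\mathcal R\|u\|^2\le-\nu(N^2-\mathcal R)\|u\|^2 .
$$
So the flow is globally exponentially stable in the energy norm, and hence holdable.
\end{proof}

Since $\dim E_N\sim\pi N^2$, the required number of lowest modes is of order $\mathcal R$, and a linear static feedback attains this order.

\begin{remark}
Theorem~\ref{thm_count} concerns the worst case. Its proof uses the periodicity and evenness of~\eqref{flow}, and it says nothing about generic flows, localized actuators, or dimension three. We also leave open whether the feedback in Theorem~\ref{thm_shear} can be chosen continuous.
\end{remark}

\section*{APPENDIX}

\subsection*{A. Proof of Lemma~\ref{lem_sat}}

We adapt the saturation method of~\cite{AS05,Shi06}, in the scaling form of~\cite{GHM}, to the constraint $\|\varpi\|_1\le\delta$.

Consider the endpoint maps $(\mu,v(0))\mapsto v(T')$ of~\eqref{casc} with $T'\le T$. Here $\mu$ is a finite-dimensional complex parameter, and $\vartheta_\mu\in L^\infty$ depends on it continuously. The input $\varpi$ is piecewise constant, satisfies the constraint, and does not depend on $\mu$. Let $\mathcal S_T$ be the set of continuous maps that are limits of these, uniformly on compact sets, for the $C^\infty$ topology of $\mathcal X$.

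The class $\mathcal S_T$ is closed under such limits and under continuous changes of parameter. Also $\mathcal S_T\circ\mathcal S_{T'}\subset\mathcal S_{T+T'}$: one approximates the outer map first and then uses the continuity of its approximation. Call $e\in\mathcal X$ \emph{admissible} if the map $(\mu,v)\mapsto v+\mu e$, $\mu\in\C$, belongs to $\mathcal S_T$ for all $T>0$. The admissible vectors form a closed complex subspace.

We take three limits as $M\to\infty$. In each, after rescaling time to $[0,1]$, the $H_j$-component solves
$$
\dot v_j=\epsilon_M\big(A-b(\varpi,\cdot)\big)v_j+g_j,\qquad\epsilon_M\to0,
$$
where $g_j$ depends only on $M$, $\mu$, and the lower components. The operator $b(\Omega+\varpi,\cdot)$ is bounded on $H_j\cap H^m$. So the corresponding semigroups are uniformly bounded, and they tend to the identity as maps from $H^{m+2}$ to $H^m$. Duhamel's formula and induction on $j$ justify the limits, uniformly on compact sets.

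(i) The input $\vartheta=M\mu e_{(1,\pm1)}$ on $[0,1/M]$ shows that $e_{(1,\pm1)}$ are admissible.

(ii) Let $e,e'$ be admissible Fourier modes. Add $M(\mu e+e')$, evolve freely for time $M^{-2}$, and subtract $M(\mu e+e')$. Since $B(e,e)=B(e',e')=0$, the limit is $v\mapsto v-\mu b^J(e,e')$. Thus $b^J(e,e')$ is admissible.

(iii) Let $e$ be an admissible Fourier mode. Add $M\mu e$, evolve for time $1/M$ with constant $\varpi$ and $\vartheta=0$, and subtract $M\mu e$. The limit is the time-one map $\Phi_\varpi^\mu$ of
$$
\dot v=\mu\big(Ae-b(\varpi,e)+\mathcal Nv\big),\qquad\mathcal N=-b^J(e,\cdot).
$$
The operator $\mathcal N$ is nilpotent, and direct integration gives
$$
\Phi_0^{-\mu}\circ\Phi_\varpi^\mu(v)=v-\mu\int_0^1e^{-t\mu\mathcal N}b(\varpi,e)\,dt .
$$
Replace $\mu$ by $\mu/m$, iterate $m$ times, and let $m\to\infty$. We see that $b(\varpi,e)$ is admissible. Taking complex linear combinations, so are $b(e_{(0,\pm1)},e)$.

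By~\eqref{Gamma}, $\Gamma((0,\pm1),(j,l))\ne0$ for $j\ge1$ unless $(j,l)=(1,0)$. Hence (i) and (iii) give all the modes of $H_1$. For $2\le j\le J$ we have $\Gamma((1,0),(j-1,1))\ne0$. By induction, (ii) gives $e_{(j,1)}$, and then (iii) gives all the modes of $H_j$. So every vector of $\mathcal X$ is admissible.

Now compose the translations along a basis of the given subspace and start from $v=0$. An initial interval with zero inputs makes the duration equal to $T$. Finally, approximate $\varpi$ in $L^1$ by a function in $C_0^\infty(0,T)$ with the same bound. The change in $v(T)$ is arbitrarily small, uniformly on $\mathbb B$. \qed

\subsection*{B. Proof of Lemma~\ref{lem_bloch}}

Let $0<|k|\le1/4$ and $\kappa=k/|k|$. We identify $\sum_{j\in\Lambda\setminus\{0\}}y_je_{k+j}$ with the cell function $\sum y_je_j$. The Fourier coefficients $\Omega_j$ and $\varphi_j$ are real and even in $j$.

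The matrix of $A_k$ has diagonal entries $-|k+j|^2$ and off-diagonal entries $-\Omega_{j-j'}\Gamma(j-j',k+j')$. Hence $\|(A_k-A_0)y\|\le C|k|\|y\|_1$. By (A1),~\eqref{res}, and a Neumann series, $R_k=(s-A_k)^{-1}$ exists on $\ell$ for small $k$, and
\begin{equation}\label{Rk}
\|(R_k-R_0)f\|_2+|s|\,\|(R_k-R_0)f\|\le C|k|\,\|f\| .
\end{equation}
By~\eqref{Gamma}, the function $f^k=-b(\Omega,|k|e_k)$ has coefficients
$$
f^k_j=-\Omega_j(\kappa\wedge j)\Big(1-\frac{|k|^2}{|j|^2}\Big).
$$
Likewise $2\Q(y,|k|e_k)=g^k\cdot y:=\sum_jg^k_jy_j$, where
$$
g^k_j=\varphi_j(\kappa\wedge j)\Big(1-\frac{|k|^2}{|k+j|^2}\Big).
$$

(a) It remains to treat the full sector. Let $c|k|e_k+y$ be an eigenfunction of $A$ with eigenvalue $s\in\ell$. Then $y=cR_kf^k$. We have $\Gamma(-j,k+j)=O(|k|^2)$ for the finitely many $j$ with $\Omega_j\ne0$. So the $e_k$-component of the eigenvalue equation reads $(s+|k|^2)c=O(|k|)c$. For small $k$ this forces $c=0$ and $y=0$.

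(b) Put $y=R_kf^k$ and $V=sy=f^k+R_kA_kf^k$. The number $g^k\cdot f^k$ is real; this is where evenness is needed. Therefore
\begin{equation}\label{unif}
|s|^2\Q(|k|e_k+y)=\tfrac\lambda2\,g^k\cdot f^k+\re\big(g^k\cdot\bar sR_kA_kf^k\big)+\Q_k(V),
\end{equation}
where
$$
\Q_k(V)=-\tfrac12\sum_{j,j'}\varphi_{j-j'}\Gamma(k+j,-k-j')V_j\bar V_{j'} .
$$
The function $V$ is bounded in $H^2$, uniformly on $\ell$. Moreover,
$$
|\Gamma(k+j,-k-j')-\Gamma(j,-j')|\le C|k||j||j'| .
$$
Together with~\eqref{Rk}, this shows that~\eqref{unif} differs by $O(|k|)$ from its value at $|k|=0$, uniformly in $s$ and $\kappa$.

At $|k|=0$ we have $f^k=-p\cdot\nabla\Omega$ and $g^k\cdot y=-\la\varphi,\bar p\cdot\nabla y\ra$, with the unit vector $p=-i(-\kappa_2,\kappa_1)$. The value in question is thus $|s|^2\Pi(p,s)\ge c_0$. Dividing by $|k|^2\le1$, we obtain (b) with $c_1=c_0/2$ for small $\rho$. \qed

\subsection*{C. Proof of Lemma~\ref{lem_kol}}

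We use the continued fractions of Meshalkin and Sinai~\cite{MS}, and write $\lambda$ for $\lambda^\circ$. Put $d_l=l^2+\frac14$ and $\beta_l=1-1/d_l$. Thus $\beta_0=-3$, $\beta_1=\frac15$, and $0<\beta_l<1$ for $l\ne0$. On the modes $e_{(1/2,l)}$,
$$
(Lf)_l=-d_lf_l+12(\beta_{l-1}f_{l-1}-\beta_{l+1}f_{l+1}).
$$
With $\chi_l=\beta_lf_l$ and $a_l=(\lambda+d_l)/\beta_l$, the eigenvalue equation becomes
\begin{equation}\label{chain}
a_l\chi_l=12(\chi_{l-1}-\chi_{l+1}).
\end{equation}

\emph{Existence.} For $\lambda\ge0$ and $l\ge1$, the convergent continued fractions $t_l=12/(a_l+12t_{l+1})$ are continuous in $\lambda$ and satisfy $0<t_l\le12/a_l$. Set $\chi_0=1$, $\chi_l=t_1\cdots t_l$, and $\chi_{-l}=(-1)^l\chi_l$. This rapidly decreasing sequence solves~\eqref{chain} if and only if $\lambda+\frac14=72t_1$.

We have $t_1\ge12/(a_1+144/a_2)$, $a_1=5(\lambda+\frac54)$, and $a_2>\lambda+\frac14$. So the inequality $\lambda+\frac14\ge72t_1$ implies
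\begin{equation}\label{low}
(\lambda+\tfrac14)(\lambda+\tfrac54)\ge144 .
\end{equation}
That inequality therefore fails at $\lambda=0$, while it holds for large $\lambda$. Hence a root exists. It satisfies~\eqref{low}, and in particular $\lambda>10$. The real and imaginary parts of the eigenfunction are even and odd, respectively. Transposing the matrix of $L$ gives
$$
\varphi^\circ=2\sum_{l\in\Z}(-1)^l\chi_l\cos(x_1/2+lx_2).
$$
This function is $S$-invariant and satisfies $\la\varphi^\circ,\Omega^\times\ra=1$.

\emph{Uniqueness.} Let $\beta=I+\Delta^{-1}$. Then $b(\Omega^\circ,f)=u[\Omega^\circ]\cdot\nabla\beta f$, and hence
$$
\re\la(L+I)f,\overline{\beta f}\ra=-\sum_{j\in\Lambda\setminus\{0\}}\frac{(|j|^2-1)^2}{|j|^2}|f_j|^2\le0 .
$$
Equality implies $(L+I)f=0$. If $f\ne0$ lies in the spectral subspace for $\re s>-1$, then $e^{t(L+I)}f\to0$ as $t\to-\infty$. Integration over $t<0$ gives $\la\beta f,\bar f\ra<0$. The symbol of $\beta$ is negative only at $j=(\pm\frac12,0)$, so this subspace has dimension at most two. It is therefore spanned by the two eigenfunctions found above.

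\emph{The estimate.} Let $\re s=\lambda/2$. The function $(s-L)^{-1}\partial_2\Theta$ is $S$-odd. Denote its coefficients at $(\frac12,l)$ by $18iG_l$. Then $G_0=0$ and
$$
(s+d_l)G_l-12(\beta_{l-1}G_{l-1}-\beta_{l+1}G_{l+1})=\delta_{l1},\qquad l\ge1 .
$$
By evenness and $S$-symmetry, the quantity in~\eqref{tau} is the modulus of
$$
\Psi=-72\sum_{l\ge1}(-1)^ll\chi_lG_l .
$$
Multiplying the equation by $\beta_l\bar G_l$, summing, and taking real parts, we get
$$
\sum_{l\ge1}\beta_l\big(\tfrac\lambda2+d_l\big)|G_l|^2=\beta_1\re G_1\le\frac{\beta_1}{\lambda/2+d_1}=\frac2{5(\lambda+5/2)} .
$$
Here the bound on $G_1$ comes from the first term of the sum. Similarly,~\eqref{chain} gives $\sum_{l\ge1}a_l\chi_l^2=12\chi_1=(\lambda+\frac14)/6$. Since $(\lambda+d_l)(\frac\lambda2+d_l)\ge\frac32\lambda l^2$,
$$
\sum_{l\ge1}\frac{l^2\chi_l^2}{\beta_l(\lambda/2+d_l)}\le\frac2{3\lambda}\sum_{l\ge1}a_l\chi_l^2=\frac{\lambda+1/4}{9\lambda}.
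$$
The Cauchy--Schwarz inequality and~\eqref{low} now yield
$$
|\Psi|^2\le\frac8{5\lambda}\cdot\frac{144(\lambda+1/4)}{\lambda+5/2}\le\frac8{5\lambda}\big(\lambda+\tfrac14\big)^2\le\frac4{25}\big(\lambda+\tfrac14\big)^2 ,
$$
which is~\eqref{tau}. \qed

\end{document}
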